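\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\Itrain}{\mathcal{I}_{\mathrm{train}}}
\newcommand{\Itest}{\mathcal{I}_{\mathrm{test}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{\bf Worst-Case Coverage of Averaged Conformity Scores\\ under Data Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Zhou average $d$ conformity scores with weights that minimize the size of the prediction sets. Their methods DLCP and DLCP+ calibrate on $n$ labeled points and let the $m$ unlabeled test points influence the weights. We determine how much coverage this costs in the worst case, for i.i.d.\ data, $d\ge2$ and weights ranging over the simplex. A target coverage $1-\alpha_\star$ can be guaranteed by some choice of $n$ and of a nontrivial nominal level if and only if $m>\lfloor d/2\rfloor/\alpha_\star$. For $m\le\lfloor d/2\rfloor$ the coverage can be zero for every $n$. At nominal levels $d/(n+1)\le\alpha\le1/3$ we find the coverage loss up to absolute constants, and as $\alpha\to0$ we find its leading constant, up to an additive $\lfloor d/2\rfloor/m$. If also $\alpha\min\{n,m\}\gg d\log(1/\alpha)$, the loss is asymptotic to
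\[
\sqrt{2\lfloor d/2\rfloor\,\alpha\log(1/\alpha)\,(1/n+1/m)}.
\]
The same formula without $1/m$ holds for efficiency-first conformal prediction. Thus the governing dimension is $\lfloor d/2\rfloor$ rather than the VC dimension $d+1$, and pooling the test points with any number of training points, as DLCP+ does, leaves the dependence on $m$ in place. For $d=3$, the lower bounds for DLCP and DLCP+ are attained by the THR, APS and RANK scores of one classifier.
\end{abstract}

\section{Introduction}

Split conformal prediction \cite{vovk,papadopoulos} turns a fixed score function into prediction sets that miss the true label with probability at most $\alpha$. The size of the sets depends on the score, so it is tempting to choose the score from the data. Yang and Kuchibhotla \cite{yk} select one score from a list. Luo and Zhou \cite{lz} search over weighted averages of $d$ scores and keep the average with the smallest sets.

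Luo and Zhou consider four ways to use $n$ labeled points and a batch of $m$ unlabeled test points. VFCP reserves fresh data for calibration and is valid. The other three calibrate on all labeled points, and differ in where they measure set size: on the labeled points (EFCP), on the test points (DLCP), or on both (DLCP+). The Vapnik--Chervonenkis (VC) analysis in \cite{lz} bounds the coverage loss of EFCP by $O(\sqrt{d\log n/n})$ and that of the two ``data leakage'' methods by
\begin{equation}\label{eq:source}
O\Big(\sqrt{d\log n/n}+\sqrt{d\log m/m}\Big).
\end{equation}
There are reasons to hope that the second term is an artifact. The methods never see a test label. Moreover, when $m\ll n$, the test points supply a vanishing fraction of the objective of DLCP+. We show that a term of this kind is necessary for both methods, and we find how far \eqref{eq:source} can be improved. For i.i.d.\ data, $d\ge 2$ and weights in the simplex, the results are as follows.

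\begin{enumerate}
\item \textbf{A Critical Batch Size:} For every $n$ and every nominal level at which the threshold is finite, DLCP and DLCP+ can be made to miss $\min\{m,\lfloor d/2\rfloor\}$ test labels with probability one. Lowering the nominal level, with enough labeled data, restores a target coverage $1-\alpha_\star$ if and only if $m>\lfloor d/2\rfloor/\alpha_\star$ (Theorem~\ref{thm:batch}).

\item \textbf{Matching Bounds on the Coverage Loss:} For $d/(n+1)\le\alpha\le1/3$, one scalar equation gives the worst-case loss of DLCP, DLCP+ and EFCP up to absolute constants. As $\alpha\to0$ it gives the leading constant, uniformly in $d$, $n$ and $m$, up to an additive $\lfloor d/2\rfloor/m$ for the leakage methods (Theorems~\ref{thm:DL} and~\ref{thm:EF}).

\item \textbf{Examples with Standard Scores:} The lower bounds for the leakage methods are attained by averaging classifiers that are always correct and, for $d=3$, by the three scores used in \cite{lz}. With these three scores, the weight grid of \cite{lz} and one test point, the actual coverage at nominal coverage $99\%$ can tend to zero as $n\to\infty$ (Proposition~\ref{prop:three}).
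\end{enumerate}

The number $\lfloor d/2\rfloor$ comes from convex geometry. The score vectors missed by a weighted average form a halfspace. The Upper Bound Theorem for polytopes \cite{mcmullen} limits the number of small subsets that halfspaces can cut from a sample, and points on the moment curve are extremal. Our examples make size minimization solve a scan problem on that curve. All statements concern the worst case, which is what a distribution-free guarantee has to cover.

Section~\ref{sec:method} fixes the setting and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:examples} gives the examples. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{Conformal Prediction with Averaged Scores}

The pairs $(X_i,Y_i)$, $i\in\Itrain\cup\Itest$, are i.i.d.\ with labels in $[K]$. A fixed map $s(x,y)\in\R^d$ collects $d\ge2$ scores, with larger values for more plausible labels. Throughout,
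\[
n=|\Itrain|,\qquad m=|\Itest|,\qquad \nu=n+1,\qquad r=\lfloor d/2\rfloor,\qquad Z_i=s(X_i,Y_i).
\]
Let $k=\lfloor\alpha\nu\rfloor$. For a weight vector $\bw$, let $Q(\bw)$ be the $k$-th smallest of the values $\langle\bw,Z_i\rangle$, $i\in\Itrain$,\footnote{This is the $\lceil\nu(1-\alpha)\rceil$-th largest value. The displays in \cite{lz} say ``smallest'', but the proofs there use the convention adopted here.} and put
\[
\hat C(x,\bw)=\{y\in[K]:\langle\bw,s(x,y)\rangle\ge Q(\bw)\}.
\]
If $k=0$, the threshold is $-\infty$ and every label is returned. We exclude this trivial case. Since the sets depend on $\alpha$ only through $k$, we take $\alpha=k/\nu$ with $1\le k\le n$. Every fixed $\bw$ then has miscoverage at most $\alpha$.

\subsection{Weight Selection and Data Splitting}

Unless stated otherwise, $\mathcal W$ is the probability simplex in $\R^d$. The three methods of \cite{lz} that we study output $\hat C(X_i,\hat\bw)$ for $i\in\Itest$, where
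\[
\hat\bw\in\argmin_{\bw\in\mathcal W}\sum_{i\in\mathcal I_2}|\hat C(X_i,\bw)|,
\qquad
\mathcal I_2=
\begin{cases}
\Itrain&\text{for EFCP},\\
\Itest&\text{for DLCP},\\
\Itrain\cup\Itest&\text{for DLCP+}.
\end{cases}
\]
Ties are broken by a measurable rule, which for EFCP does not use the test data. The \emph{miscoverage} of $\hat\bw$ is
\begin{equation}\label{eq:beta}
\beta=\E\Big[\frac1m\sum_{i\in\Itest}\mathbf 1\{Y_i\notin\hat C(X_i,\hat\bw)\}\Big].
\end{equation}
For a method A and given $(d,n,m,\alpha)$, let $\err^{\rm A}$ be the supremum of $\beta$ over $K$, the scores, the distribution and the tie-breaking rule. The best distribution-free coverage guarantee for A is $1-\err^{\rm A}$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Overview of the Results}

The answer is expressed through a two-sample Poisson likelihood ratio. For $b\ge\alpha$, define
\[
I_{\nu,m}(b)=\nu\alpha\log\frac{\alpha}{p}+mb\log\frac bp,
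\qquad\text{where } p=\frac{\nu\alpha+mb}{\nu+m}.
\]
It measures how unlikely a fixed set of small probability is to hold a fraction $\alpha$ of one sample and a fraction $b$ of the other. Its limit as $m\to\infty$ is $I_{\nu,\infty}(b)=\nu\alpha\log(\alpha/b)+\nu(b-\alpha)$. Both functions increase from $0$ to $\infty$ on $[\alpha,\infty)$. Let $\Delta_{\nu,m}>0$ be the solution of
\begin{equation}\label{eq:Delta}
I_{\nu,m}(\alpha+\Delta_{\nu,m})=r\log(1/\alpha).
\end{equation}
This is the excess that a union bound over $\alpha^{-r}$ fixed sets would suggest. We abbreviate
\[
\kappa=\log(1/\alpha),\qquad L=r\kappa,\qquad \sigma^2=1/\nu+1/m .
\]
Lemma~\ref{lem:rate} in the appendix shows that, for finite or infinite $m$,
\begin{equation}\label{eq:sandwich}
\sigma\sqrt{2\alpha L}\ \le\ \Delta_{\nu,m}\ \le\ \sigma\sqrt{2\alpha L}+\sigma^2L .
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

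\subsection{Results by the Upper Bound Theorem}

A \emph{halfspace} is a set $\{z\in\R^d:\langle\bw,z\rangle<q\}$, and $\bw=0$ is allowed. For $N>d$ and $t>0$, put
\[
\mathcal E(N,t)=\log\binom Nr+(d-r)\log\Big(e+\frac{et}{d-r}\Big)+(d+1)\log2 .
\]
The next lemma takes the place of the VC bound. Part (a) is a weighted form of the Clarkson--Shor bound on $(\le t)$-sets \cite{cs}. Part (b) converts it into a coverage guarantee.

\begin{lemma}\label{lem:count}
\begin{itemize}
\item[(a)] Let $z_1,\dots,z_N\in\R^d$ with $N>d$, and let $\mathcal S$ be the family of traces $\{i:z_i\in H\}$ of halfspaces $H$. For $t>0$ and $\gamma=(d-r)/t$,
\[
\log\sum_{S\in\mathcal S}e^{\gamma(t-|S|)}\le\mathcal E(N,t).
\]
In particular, at most $e^{\mathcal E(N,t)}$ traces have size at most $t$.
\item[(b)] Let $\hat\bw\in\R^d$ depend on the data in any measurable way, and let $\beta$ be its miscoverage. Let $1\le\nu'\le\nu$ and $1\le m'\le m$ be integers with $\nu'+m'>d$. Then every $b$ with $\alpha\le b\le\beta$ satisfies
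\[
I_{\nu',m'}(b)\le\mathcal E(\nu'+m',\ \nu'\alpha+m'b).
\]
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:count}.

\begin{remark}
Part (b) has no hidden constants. Take $d=3$, $\nu=8000$, $m=2000$ and $\alpha=0.05$. Then $I_{\nu,m}(0.1)>29$ and $\mathcal E(10000,600)<26$, so the coverage exceeds $0.9$. At these sizes the test-set deviation allowed by Lemma~1 of \cite{lz} is larger than $0.98$.
\end{remark}

\subsection{The Critical Batch Size of DLCP and DLCP+}

A common response to undercoverage is to run the method at a smaller nominal level. For small batches this cannot work.

\begin{theorem}\label{thm:batch}
Let A be DLCP or DLCP+, and let $d\ge2$.
\begin{itemize}
\item[(a)] For all $n$, $m$ and $1\le k\le n$, we have $\err^{\rm A}\ge\min\{1,r/m\}$. The inequality is strict if $m>r$.
\item[(b)] If $d$ and $m$ are fixed and $\alpha\to0$ with $k\ge d$, then $\err^{\rm A}\to\min\{1,r/m\}$.
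\end{itemize}
Consequently, given $\alpha_\star\in(0,1)$, there exist $n$ and $k\ge1$ with $\err^{\rm A}\le\alpha_\star$ if and only if
\[
m>\lfloor d/2\rfloor/\alpha_\star .
\]
\end{theorem}

For example, guaranteeing $99\%$ coverage with three scores requires more than $100$ test points, however many labels are available. This separates averaging from selection. If $\mathcal W$ is finite, a union bound gives $\beta\le|\mathcal W|\alpha$, so a smaller nominal level works for every $m$.

\subsection{Coverage Loss of DLCP and DLCP+}

\begin{theorem}\label{thm:DL}
Let A be DLCP or DLCP+. Suppose that $d\ge2$ and $d/\nu\le\alpha\le1/3$. Then for every $m\ge1$,
\[
\Big(1-\frac C{\sqrt{\log(1/\alpha)}}\Big)\Delta_{\nu,m}-\frac rm
\ \le\ \err^{\rm A}-\alpha\ \le\
\Big(1+\frac C{\sqrt{\log(1/\alpha)}}\Big)\Delta_{\nu,m}.
\]
Moreover, $\err^{\rm A}-\alpha\ge c\min\{1,\Delta_{\nu,m}\}$.
\end{theorem}

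The upper bound holds for every rule that picks $\hat\bw\in\R^d$, even one that reads the test labels and tries to miss them. So, to the accuracy of the theorem, minimizing size on unlabeled points is as harmful as such a rule. The lower bounds in Theorems~\ref{thm:batch} and~\ref{thm:DL} hold for every tie-breaking rule, in a two-class example that depends only on $d$.

\subsection{Coverage Loss of EFCP}

EFCP corresponds to an infinite batch.

\begin{theorem}\label{thm:EF}
Suppose that $d\ge2$ and $d/\nu\le\alpha\le1/3$. Then
\[
\big|\err^{\rm EFCP}-\alpha-\Delta_{\nu,\infty}\big|\le\frac C{\sqrt{\log(1/\alpha)}}\,\Delta_{\nu,\infty}.
\]
Moreover, $\err^{\rm EFCP}-\alpha\ge c\min\{1,\Delta_{\nu,\infty}\}$.
\end{theorem}

Here the lower bounds are obtained by letting the number of classes grow. All three theorems are proved in Appendices~\ref{app:prelim} and~\ref{app:proofs}.

\subsection{Summary of Theoretical Results}

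We combine Theorems~\ref{thm:DL} and~\ref{thm:EF} with \eqref{eq:sandwich}. At a fixed $\alpha\le1/3$ with $\alpha\nu\ge d$, the loss of both leakage methods has order $\min\{1,\sqrt{d/n+d/m}\}$. Hence the logarithms in \eqref{eq:source} can be removed, and neither term can be dropped. If $\alpha\to0$ and $\alpha\min\{n,m\}/(d\log(1/\alpha))\to\infty$, then $r/m$ and $\sigma^2L$ are $o(\Delta_{\nu,m})$, and
\[
\err^{\rm DLCP}-\alpha\ \sim\ \err^{\rm DLCP+}-\alpha\ \sim\
\sqrt{2\Big\lfloor\frac d2\Big\rfloor\alpha\log\frac1\alpha\,\Big(\frac1n+\frac1m\Big)} .
\]
For EFCP the same holds with $m=\infty$. To first order, a third score costs no more coverage than two scores do, while a fourth multiplies the loss by $\sqrt2$.

\section{Examples}\label{sec:examples}

The experiments in \cite{lz} average several scores of one model, or one score of several models. We give a worst-case example of each kind. Both reduce to the following scan statistic.

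Let $U_i$, $i\in\Itrain\cup\Itest$, be i.i.d.\ uniform on $(0,1)$. A \emph{run} is a set of consecutive points of the sorted pooled sample. Let $M$ be the largest number of test points in a union of at most $r$ runs that contains at most $k-1$ training points, and put
\[
f(m)=\E M .
\]
The lower bounds in Theorems~\ref{thm:batch} and~\ref{thm:DL} are proved as lower bounds on $f(m)/m$.

\subsection{Score Weighting}

For a classifier $\hat p$, the three scores in \cite{lz} are
\begin{gather*}
s_{\rm THR}(x,y)=\hat p_y(x),\qquad
s_{\rm APS}(x,y)=\sum_{y'}\hat p_{y'}(x)\mathbf 1\{\hat p_{y'}(x)\le\hat p_y(x)\},\\
s_{\rm RANK}(x,y)=|\{y':\hat p_{y'}(x)<\hat p_y(x)\}| .
\end{gather*}
Let $K=3$, let $X$ be uniform on $(0,1)$, let $Y=2$, and take
\[
\hat p_1(x)=0.6-0.02(1-x)^2,\qquad \hat p_2(x)=0.3+0.02x^2,\qquad \hat p_3=1-\hat p_1-\hat p_2 .
\]

\begin{prop}\label{prop:three}
In this example all prediction sets are nonempty. DLCP and DLCP+ satisfy the following under every tie-breaking rule.
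\begin{itemize}
\item[(a)] If $\mathcal W$ is the simplex, then $\beta\ge f(m)/m$, with $r=1$. In particular, the coverage is zero when $m=1$.
\item[(b)] If $\mathcal W$ is the grid of step $0.01$ on the simplex, $m=1$ and $\alpha\ge0.01$, then the coverage tends to zero as $n\to\infty$.
\item[(c)] If $\mathcal W$ consists of pure THR and pure APS, $m=1$ and $\alpha\le1/2$, then the coverage equals $1-2\alpha$ for every $n$.
\end{itemize}
\end{prop}

The reason that pooling does not protect DLCP+ is simple. Here the size of a set is one plus the indicator that it covers the true label. Calibration makes every weight with untied scores cover the same number of training points. The training part of the objective is therefore the same for all these weights, and the test points decide among them.

\subsection{Model Weighting}

Let $K=2$, let $X$ be uniform on $(0,1)$, and let $Y=1$.

\begin{prop}\label{prop:models}
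For every $d\ge2$ and $\tau\in(0,1/2)$ there are $d$ classifiers, each giving the true label probability at least $1-\tau$ at every $x$, with the following property. When their THR scores are averaged, DLCP and DLCP+ have $\beta\ge f(m)/m$ for all $n$, $m$, $k$ and all tie-breaking rules.
\end{prop}

Thus the worst case occurs even when every model is uniformly close to the truth.

\section{Related Work}\label{sec:related}

The closest work is \cite{lz}, which introduced DLCP and DLCP+ and proved \eqref{eq:source}. EFCP and VFCP are due to Yang and Kuchibhotla \cite{yk}, who bound the loss of EFCP over a finite set of scores by $O(\sqrt{\log|\mathcal W|/n})$. Upper bounds of VC type for tuning on the calibration set also appear in \cite{bai,zeng}. We are not aware of an earlier matching lower bound for the leakage methods, or of a leading constant for any of the three methods with averaged scores.

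It is known that picking the smallest of finitely many valid sets at a single test point destroys validity. Hegazy et al.\ \cite{hegazy} give examples and a repair by randomized selection. For averaged scores with $m=1$ and unlimited calibration data, the score vectors at risk lie in the \emph{wet part} of the distribution, the union of all halfspaces of probability at most $\alpha$. For a measure on a convex curve this set can have probability one; see B\'ar\'any et al.\ \cite{barany}. These facts anticipate the case $m=1$ of DLCP. They do not address larger batches or the pooled objective.

Liang, Zhu and Barber \cite{lzb} obtain valid selection through full conformal prediction. With average set size as the loss, their comparison method YK-baseline is DLCP+ with $m=1$ and finitely many scores. Display (8) of their April 2026 version quotes for it the bound of \cite{yk}, namely coverage at least $1-\alpha-O(n^{-1/2})$ for a fixed number of scores. Proposition~\ref{prop:three}(c) shows that this bound does not carry over when the selection criterion includes the test feature. The validity of their own methods is unaffected.

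Our tools are classical. The counting argument is that of Clarkson and Shor \cite{cs}, the permutation argument goes back to \cite{vc}, and the net in Lemma~\ref{lem:upper} is an instance of shallow packing \cite{deg}. The polynomials in Appendix~\ref{app:proofs} are those used to show that cyclic polytopes are neighborly \cite{gale}. The block argument in Lemma~\ref{lem:lower} follows the proof of the Erd\H os--R\'enyi law \cite{er}. For one-sample deviations over sets of probability $\alpha$, the order $\sqrt{d\alpha\log(1/\alpha)/n}$ is a standard upper bound \cite{lls}, and Kontorovich and Larsen \cite{kl} give a fine-grained study of uniform convergence for halfspaces. We claim no novelty for that order. Our contribution is the two-sample law with its leading constant, the critical batch size, and the proof that size minimization attains them.

\section{Conclusion and Discussion}\label{sec:conclusion}

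In the range $d/(n+1)\le\alpha\le1/3$, equation \eqref{eq:Delta} describes the best distribution-free coverage guarantee for all three methods. For DLCP and DLCP+, additional labeled data cannot make up for a small test batch. Two questions are left open.

\begin{enumerate}
\item \textbf{Intermediate Batches:} If $m=\alpha^{-a}$ with $0<a<1$, the term $r/m$ in Theorem~\ref{thm:DL} is comparable to $\Delta_{\nu,m}$. There we determine the loss only up to a constant factor. The exact constant at a fixed $\alpha$ is also unknown.
\item \textbf{Noisy Labels:} Our examples for DLCP+ use labels that are determined by the features. Label noise can break the ties in the training objective. It would be useful to have checkable conditions under which pooling does reduce the loss.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

\subsection{Counting Small Traces}

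After a slight decrease of $q$, each trace is cut out by a halfspace with no point on its boundary. A small perturbation of the points therefore destroys no trace, and we may assume general position.

For $S\in\mathcal S$, consider the cone of pairs $(\bw,q)$ with $\langle\bw,z_i\rangle\le q$ for $i\in S$ and $\langle\bw,z_i\rangle\ge q$ for $i\notin S$. It is nonzero, and it is pointed because the points affinely span $\R^d$. An extreme ray gives an oriented hyperplane $F$ through exactly $d$ points. The set $S$ consists of the points strictly below $F$, whose number we call $b(F)$, and some of the $d$ points on $F$. Hence
\[
\sum_{S\in\mathcal S}e^{-\gamma|S|}\le2^d\sum_Fe^{-\gamma b(F)},
\]
where $F$ ranges over the oriented hyperplanes through $d$ of the points.

Keep each point independently with probability $u=1-e^{-\gamma}$, and let $J$ be the number of kept points. Say that $F$ survives if its $d$ points are kept and no point below it is kept. This has probability $u^de^{-\gamma b(F)}$. No hyperplane survives if $J<d$, and two survive if $J=d$. If $J>d$, the survivors are the facets of a $d$-polytope with at most $J$ vertices. By the Upper Bound Theorem \cite{mcmullen}, such a polytope has at most $2\binom Jr$ facets. Thus
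\[
u^d\sum_Fe^{-\gamma b(F)}\le2\,\E\binom Jr=2\binom Nru^r .
\]
Since $1/u\le1+1/\gamma$, we obtain $\sum_Se^{-\gamma|S|}\le2^{d+1}\binom Nr(1+1/\gamma)^{d-r}$. Multiplying by $e^{\gamma t}=e^{d-r}$ proves (a).

\subsection{From Counting to Coverage}

A test point is missed exactly when its score vector lies in
\[
\hat H=\{z:\langle\hat\bw,z\rangle<Q(\hat\bw)\},
\]
and $\hat H$ contains at most $k-1$ training vectors. Add one independent copy of $Z_1$ to the training vectors. Let $P_\nu$ be the empirical measure of these $\nu$ vectors, and $P'_m$ that of the test vectors. Then
\begin{equation}\label{eq:admissible}
P_\nu(\hat H)\le\alpha\quad\text{always},\qquad \E P'_m(\hat H)=\beta .
\end{equation}
Replace $\hat H$ by the empty set with probability $1-b/\beta$, independently of the data. Independently again, choose $\nu'$ of the $\nu$ vectors and $m'$ of the test vectors uniformly at random. The $N=\nu'+m'$ chosen vectors are i.i.d. If $A$ and $B$ count the chosen vectors of the two kinds in $\hat H$, then $\E A\le\nu'\alpha$ and $\E B=m'b$.

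Put $t=\nu'\alpha+m'b$, $p=t/N$ and $\gamma=(d-r)/t$. Attach the factor $\alpha/p\le1$ to each chosen vector of the first kind and the factor $b/p$ to each chosen test vector. These $N$ factors have mean one. Let $\Pi(S)$ be their product over a set $S$. If the factors are permuted uniformly at random, Maclaurin's inequality gives $\E\Pi(S)\le1$ for each fixed $S$. By exchangeability and part (a),
\[
\E\sum_{S\in\mathcal S}\Pi(S)e^{\gamma(t-|S|)}\le e^{\mathcal E(N,t)} .
\]
Keep only the term for the trace of $\hat H$ and apply Jensen's inequality:
\[
\E A\,\log\frac\alpha p+\E B\,\log\frac bp+\gamma\,(t-\E A-\E B)\le\mathcal E(N,t).
\]
The left side is at least $I_{\nu',m'}(b)$, which proves (b).\qed

\section{Preliminary Lemmas for the Theorems}\label{app:prelim}

We write $I=I_{\nu,m}$, $\Delta=\Delta_{\nu,m}$ and $\eps=\kappa^{-1/2}$, and we use $2r\le d\le3r$. The absolute constant $\alpha_0>0$ is chosen so small that the finitely many requirements below that $\kappa$ be large are met for $\alpha\le\alpha_0$.

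\subsection{Properties of the Rate Function}

Differentiation gives $I(\alpha)=I'(\alpha)=0$ and $I''=1/V_{\nu,m}$. That is,
\begin{equation}\label{eq:integral}
I_{\nu,m}(b)=\int_\alpha^b\frac{b-x}{V_{\nu,m}(x)}\,dx,\qquad\text{where } V_{\nu,m}(x)=\frac xm+\frac{x^2}{\alpha\nu}.
\end{equation}
This also holds for $m=\infty$. So $I$ is convex and increasing, and $\Delta_{\nu,m}\to\Delta_{\nu,\infty}$ as $m\to\infty$.

\begin{lemma}\label{lem:rate}
The bounds \eqref{eq:sandwich} hold. If $k\ge d$, then
\begin{equation}\label{eq:crude}
\Delta\le\alpha/2+\kappa\alpha+2\kappa r/m .
\end{equation}
If also $\alpha\le\alpha_0$ and $m\le\kappa$, then $\Delta\le(1+\eps)r/m$.
\end{lemma}

\begin{proof}
For $x\ge\alpha$ we have $\alpha\sigma^2\le V_{\nu,m}(x)\le\sigma^2x^2/\alpha$. By \eqref{eq:integral}, for $u\ge0$,
\[
\frac\alpha{\sigma^2}\big(u-\log(1+u)\big)\le I(\alpha+\alpha u)\le\frac{\alpha u^2}{2\sigma^2}.
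\]
The right inequality gives the lower bound in \eqref{eq:sandwich}. For $u=y+\sqrt{2y}$ we have $1+u\le e^{\sqrt{2y}}$, so $u-\log(1+u)\ge y$. Taking $y=\sigma^2L/\alpha$ gives the upper bound. It implies $\Delta\le\alpha/2+2\sigma^2L$, and \eqref{eq:crude} follows from $r/\nu\le\alpha/2$.

For the last claim let $b=(1+\eps)r/m$, so that $b\ge1/\kappa>\alpha$ and $mb\le k$. In the definition of $I(b)$ we have $p\le\alpha(1+mb/k)$. Therefore
\[
I(b)\ge mb\Big(\log\frac b\alpha-1-\log2\Big)\ge(1+\eps)r(\kappa-\log\kappa-2)\ge L,
\]
and so $\alpha+\Delta\le b$.
\end{proof}

\subsection{Upper Bound for Miscoverage}

We use three standard facts. Let $\mathcal A$ be a class of sets of VC dimension at most $v$, where $v\ge1$. Let $P_N$ be the empirical measure of $N$ independent draws from $P$, and let $0<\delta\le1/2$. The usual measurability conditions hold for the classes below.
\begin{itemize}
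\item[(F1)] $\E\sup_{A\in\mathcal A}|P_N(A)-P(A)|\le C\sqrt{v/N}$ \cite[Theorem 8.3.23]{vershynin}.
\item[(F2)] If $0<\eta<1$, $x\ge1$ and $N\ge C(v\log(1/\delta)+x)/(\eta^2\delta)$, then with probability at least $1-e^{-x}$, all $A\in\mathcal A$ satisfy $|P_N(A)-P(A)|\le\eta\,(P_N(A)+P(A)+\delta)$ \cite{lls}.
\item[(F3)] If $P(A)\le\delta$ for all $A\in\mathcal A$, then
\[
\E\sup_{A\in\mathcal A}|P_N(A)-P(A)|\le C\sqrt{v\delta\log(1/\delta)/N}+Cv\log(1/\delta)/N .
\]
This is \cite[Proposition 2.1]{gg} combined with the covering bound of \cite{haussler}.
\end{itemize}

\begin{lemma}\label{lem:upper}
If $k\ge d$ and $\alpha\le1/3$, then every data-dependent $\hat\bw\in\R^d$ has $\beta\le\alpha+(1+C\eps)\Delta$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $Z_1$ and let $D=P'_m-P_\nu$. By \eqref{eq:admissible}, $\beta-\alpha\le\E D(\hat H)$. If $\alpha>\alpha_0$, then (F1) and \eqref{eq:sandwich} bound this by $C\sigma\sqrt d\le C\Delta$. This suffices because $\eps$ is then bounded below. Now let $\alpha\le\alpha_0$.

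\medskip\noindent\emph{Case 1: $\min\{\nu,m\}\le d\kappa^2/\alpha$.}
We may assume $\beta>\alpha+\Delta$. Put $b=\min\{\beta,\alpha+2\Delta\}$ and
\[
N_1=\lceil d\kappa^4/\alpha\rceil,\qquad \nu'=\min\{\nu,N_1\},\qquad m'=\min\{m,N_1\}.
\]
By \eqref{eq:crude}, $b\le4\kappa\alpha+2d\kappa/m$, so $\nu'\alpha+m'b\le Cd\kappa^5$. Also
$\log\binom{\nu'+m'}r\le r\log(2eN_1/r)\le L+Cr\log\kappa$. Lemma~\ref{lem:count}(b) gives
\[
I_{\nu',m'}(b)\le L+Cr\log\kappa .
\]
We compare $V_{\nu',m'}$ with $V_{\nu,m}$ at $x\in[\alpha,b]$. If $\nu\le d\kappa^2/\alpha$, then $\nu'=\nu$, and the difference is at most $x/N_1\le\kappa^{-2}x^2/(\alpha\nu)$. Otherwise $m'=m\le d\kappa^2/\alpha$, so $mb\le6d\kappa^3$, and the difference is at most $x^2/(\alpha N_1)\le(6/\kappa)\,x/m$. In both cases $V_{\nu',m'}\le(1+6/\kappa)V_{\nu,m}$ on $[\alpha,b]$. By \eqref{eq:integral},
\[
I(b)\le(1+6/\kappa)(L+Cr\log\kappa)\le(1+\eps)L .
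\]
Convexity gives $I(\alpha+u\Delta)\ge uL$ for $u\ge1$. Hence $b\le\alpha+(1+\eps)\Delta<\alpha+2\Delta$, and so $b=\beta$.

\medskip\noindent\emph{Case 2: $\min\{\nu,m\}>d\kappa^2/\alpha$.}
Here $k>d\kappa^2$ and $\sigma^2L\le\alpha/\kappa$. The latter and \eqref{eq:sandwich} give $\sigma^2L\le\eps\Delta$.

First we localize $\hat H$. Apply (F2) to halfspaces and $P_\nu$, with $\delta=\alpha$, $x=2\kappa+\log k$ and $\eta=C_1\eps$. Since $\kappa\log k\le\kappa\sqrt k\le k$, the sample size condition holds for a large absolute constant $C_1$. So, outside an event of probability $\alpha^2/k$,
\[
P(\hat H)\le\alpha_+:=\frac{1+2\eta}{1-\eta}\,\alpha\le(1+C\eps)\alpha\le2\alpha .
\]
As $\Delta\ge\alpha/\sqrt k$, we have $\alpha^2/k\le\eps\Delta$. Let $\mathcal H$ be the class of halfspaces of probability at most $\alpha_+$. It contains the empty set, so $\sup_{\mathcal H}D\ge0$ and
\begin{equation}\label{eq:local}
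\beta-\alpha\le\E\sup_{H\in\mathcal H}D(H)+\eps\Delta .
\end{equation}

Next we build a net for $\mathcal H$. Let $\mathcal A$ be the class of differences $H\setminus H'$ of halfspaces. It contains all halfspaces and has VC dimension at most $Cd$. Put $\delta=\alpha/\kappa$, so that $\log(1/\delta)\le2\kappa$. By (F2) with $\eta=1/3$ and $x=1$, there is a fixed list $R$ of $N_2$ points, with $d<N_2\le Cd\kappa^2/\alpha$, whose empirical measure satisfies
\[
P(A)\le2P_R(A)+\delta\quad\text{and}\quad P_R(A)\le2P(A)+\delta\qquad(A\in\mathcal A).
\]
Let $\mathcal N$ contain one member of $\mathcal H$ for each trace of $\mathcal H$ on $R$. These traces have at most $5\alpha N_2$ points. By Lemma~\ref{lem:count}(a),
\[
\log|\mathcal N|\le\mathcal E(N_2,5\alpha N_2)\le L+Cr\log\kappa\le(1+\eps)L .
\]
If $H$ and $H'$ have the same trace on $R$, then $H\setminus H'$ and $H'\setminus H$ have probability at most $\delta$. Hence
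\[
\sup_{H\in\mathcal H}D(H)\le\max_{H\in\mathcal N}D(H)+2\sup_{A\in\mathcal A,\ P(A)\le\delta}|D(A)| .
\]
For $H\in\mathcal N$, the variable $D(H)$ is a sum of independent centered terms bounded by $\sigma^2$, with total variance at most $\alpha_+\sigma^2$. The maximal form of Bernstein's inequality \cite[Corollary 2.6]{blm} gives
\[
\E\max_{H\in\mathcal N}D(H)\le\sigma\sqrt{2\alpha_+\log|\mathcal N|}+\sigma^2\log|\mathcal N|\le(1+C\eps)\Delta .
\]
By (F3), applied to each of the two samples, the remaining supremum has expectation at most $C\sigma\sqrt{d\alpha}+C\sigma^2L\le C\eps\Delta$. Substituting in \eqref{eq:local} completes the proof.
\end{proof}

\subsection{Lower Bound for the Scan Statistic}

The training points cut $(0,1)$ into $\nu$ gaps. The numbers of test points in the gaps are uniformly distributed over the nonnegative integer vectors with sum $m$. Using single test points as runs, or the first $k$ gaps as one run, we get
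\begin{equation}\label{eq:trivial}
M\ge\min\{m,r\}\qquad\text{and}\qquad f(m)\ge m\alpha .
\end{equation}

\begin{lemma}\label{lem:lower}
If $k\ge d$ and $\alpha\le1/3$, then
\[
\text{\rm(a)}\quad\frac{f(m)}m-\alpha\ge(1-C\eps)\Delta-\frac rm,
\qquad\qquad
\text{\rm(b)}\quad\frac{f(m)}m-\alpha\ge c\min\{1,\Delta\}.
\]
\end{lemma}

\begin{proof}
Put $\ell=\lceil k/r\rceil$, so that $k\le r\ell\le3k/2$ and $r(\ell-1)\le k-1$. A \emph{block} consists of $\ell$ consecutive gaps and the $\ell-1$ training points between them. Any $r$ disjoint blocks are allowed in the definition of $M$. Put
\[
\rho=m/\nu,\qquad \mu=\ell\rho,\qquad v(x)=x+x^2/\ell .
\]
Then $r\mu\ge m\alpha$ and $v(\mu)=\ell m^2\sigma^2/\nu$, so
\begin{equation}\label{eq:vmu}
\frac{\alpha m^2\sigma^2}r\le v(\mu)\le\frac{3\alpha m^2\sigma^2}{2r}.
\end{equation}

\noindent\emph{Part (a).}
If $\alpha>\alpha_0$, choose $C$ so that $C\eps\ge1$ and use \eqref{eq:trivial}. For $\alpha\le\alpha_0$ we prove (a) with $C=6$. Put $t=(1-\eps)m\Delta/r$. If $m\le\kappa$ or $(1-\eps)t\le1$, then the right side of (a) is not positive, by Lemma~\ref{lem:rate} in the first case, and \eqref{eq:trivial} suffices. So assume $m>\kappa$ and $(1-\eps)t>1$.

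We first make the gap counts independent. The function $f$ is nondecreasing. Also $f(m)/m$ is nonincreasing, because a random $m$-subset of $m'\ge m$ test points retains on average a fraction $m/m'$ of the test points in an optimal union of runs. Hence $f(m')\le f(m)(1+|m'-m|/m)$ for all $m'\ge0$. Now let the gap counts be independent geometric variables on $\{0,1,\dots\}$ with mean $\rho$. Their sum $m'$ has mean $m$ and variance $m^2\sigma^2$. Given $m'$, they have the law of the gap counts of $m'$ test points. Form $r$ groups of $B=\lfloor\nu/(r\ell)\rfloor$ blocks, all disjoint, and take the best block in each group. This gives
\begin{equation}\label{eq:blocks}
(1+\sigma)f(m)\ge\E f(m')\ge r\,\E\max_{i\le B}S_i ,
\end{equation}
where $S_1,\dots,S_B$ are i.i.d.\ with mean $\mu$ and
\[
\Prob(S_1=j)=\frac\ell{j+\ell}\binom{j+\ell}j\frac{\rho^j}{(1+\rho)^{j+\ell}} .
\]

We next bound the tail of $S_1$ from below. Let $\phi(y)=y\log(y/\rho)-(1+y)\log\frac{1+y}{1+\rho}$. This function is convex, has minimum $0$ at $\rho$, and satisfies $I(b)=k\phi(mb/k)$. For $j\ge1$, Stirling's formula in the form \cite[Lemma 17.5.1]{ct} states that
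\[
\binom{j+\ell}j\ge\sqrt{\frac{j+\ell}{8j\ell}}\ \frac{(j+\ell)^{j+\ell}}{j^j\ell^\ell},
\qquad\text{whence}\qquad
\Prob(S_1=j)\ge\frac{e^{-\ell\phi(j/\ell)}}{\sqrt{8v(j)}} .
\]
Put $x_0=\mu+(1-\eps)t-1>\mu$. The interval $(x_0,\mu+t]$ contains at least $\eps t$ integers $j$. For each of them, convexity and $\ell\ge k/r$ give
\[
\ell\phi(j/\ell)\le\ell\phi(\rho+t/\ell)\le\frac kr\,\phi(\rho+rt/k)=\frac{I(\alpha+(1-\eps)\Delta)}r\le(1-\eps)\kappa .
\]
By \eqref{eq:vmu} and \eqref{eq:sandwich}, $v(\mu)\le\frac3{4\kappa}(m\Delta/r)^2\le t^2$. Since $t>1$, it follows that $v(j)\le2v(\mu)+3t^2\le5t^2$. Summing over $j$,
\[
\Prob(S_1>x_0)\ge\eps\alpha e^{\sqrt\kappa}/7 .
\]

We have $B-1\ge1/(3\alpha)$. So the probability that none of $S_2,\dots,S_B$ exceeds $x_0$ is at most $\exp(-\eps e^{\sqrt\kappa}/21)\le\eps$. On that event we bound the maximum below by $S_1$, which is independent of the event. Therefore
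\[
\E\max_{i\le B}S_i\ge\mu+(1-\eps)(x_0-\mu)\ge\mu+(1-3\eps)m\Delta/r-1 .
\]
Finally, $\sigma^2\le\alpha+1/\kappa$ gives $\sigma\le2\eps$, and \eqref{eq:sandwich} gives $\sigma\alpha\le\eps\Delta$. By \eqref{eq:blocks},
\[
\frac{f(m)}m\ge\frac{\alpha+(1-3\eps)\Delta}{1+\sigma}-\frac rm\ge\alpha+(1-6\eps)\Delta-\frac rm .
\]

\noindent\emph{Part (b).}
By \eqref{eq:trivial},
\begin{equation}\label{eq:small}
f(m)/m-\alpha\ge\tfrac12\min\{1,r/m\}\qquad\text{whenever } r/m\ge2\alpha .
\end{equation}
Let $\alpha\le\alpha_0$. If $\Delta\ge4r/m$, part (a) gives the lower bound $\Delta/4$. Otherwise $\sqrt{2\alpha r\kappa/m}\le\Delta<4r/m$. This forces $r/m\ge2\alpha$, and \eqref{eq:small} proves (b).

Let $\alpha>\alpha_0$, so that $\kappa\le C$. If $r/m\ge2\alpha$, then $\Delta\le Cr/m$ by \eqref{eq:crude}, and \eqref{eq:small} applies again. It remains to treat $r/m<2\alpha$. Then $\mu>1/2$ and $r\sigma^2\le3\alpha$, so $\Delta\le C\sigma\sqrt{r\alpha}$ by \eqref{eq:sandwich}.

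We now work with exactly $m$ test points. As $2r\ell\le3k\le\nu$, there are $r$ disjoint pairs of blocks. Let $W$ be the difference of the test counts in one pair. Taking the better block of each pair gives $f(m)\ge r\mu+\frac r2\E|W|$. Let $\xi$ and $\zeta$ be the difference and the sum of the lengths of the two blocks. Given the training points, $W$ is a sum of $m$ i.i.d.\ variables in $\{-1,0,1\}$ with mean $\xi$ and second moment $\zeta$. The Dirichlet law of the gap lengths gives
\[
\E\zeta=\frac{2\ell}\nu,\qquad \E\zeta^2\le\frac{6\ell^2}{\nu^2},\qquad
\E\xi^2=\frac{2\ell}{\nu(\nu+1)},\qquad \E\xi^4\le\frac{24\ell^2}{\nu^4}.
\]
Since $v(\mu)>1/2$, we get
\[
\E W^2\ge\tfrac12\big(m\E\zeta+m^2\E\xi^2\big)\ge\tfrac12v(\mu),\qquad
\E W^4\le C\big(m\E\zeta+m^2\E\zeta^2+m^4\E\xi^4\big)\le Cv(\mu)^2 .
\]
H\"older's inequality yields $\E|W|\ge(\E W^2)^{3/2}(\E W^4)^{-1/2}\ge c\sqrt{v(\mu)}$. By \eqref{eq:vmu}, $f(m)/m-\alpha\ge c\sigma\sqrt{r\alpha}\ge c\Delta$.
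\end{proof}

\section{Proof of the Propositions and Theorems}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:models}}

Consider the polynomials $h(u)=\prod_{j=1}^{2r}(u-t_j)$ with all $t_j\in[0,1]$. Their coefficients of $u,\dots,u^{2r-1}$ form a bounded subset of $\R^{2r-1}$, which lies in a simplex with $2r$ vertices. So there are monic polynomials $g_1,\dots,g_{2r}$ of degree $2r$ such that every $h-h(0)$ is a convex combination of them. If $d$ is odd, put $g_d=g_1$. Write $g=(g_1,\dots,g_d)$.

Let $S$ be a union of at most $r$ runs. Place one root just before and one just after each maximal run of $S$, and place the remaining roots at $0$. Then $h$ is negative on $S$ and positive at the other sample points. Hence
\begin{equation}\label{eq:separate}
\text{some }\bw\in\mathcal W\text{ has }\langle\bw,g(U_i)\rangle<\langle\bw,g(U_j)\rangle\text{ whenever }U_i\in S\text{ and }U_j\notin S .
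\end{equation}

Take $X_i=U_i$. Let classifier $j$ give label $1$ the probability $1-\tau/2+\eta g_j(x)$, where $\eta>0$ is so small that $|\eta g_j|\le\tau/2$ on $[0,1]$ for all $j$. For every $\bw\in\mathcal W$, label $2$ has weighted score below $1/2<Q(\bw)$. So a prediction set has size one if it covers and size zero if it does not. Let $A(\bw)\le k-1$ and $B(\bw)$ be the numbers of missed training and test points. DLCP maximizes $B$, and DLCP+ maximizes $A+B$.

Take a union of runs that attains $M$. Add adjacent sample points one at a time until it contains exactly $k-1$ training points. This does not increase the number of runs. Call the result $S$, and choose $\bw$ by \eqref{eq:separate}. The $k$-th smallest training score belongs to a point outside $S$, so every point of $S$ is missed. Thus $A(\bw)=k-1$ and $B(\bw)\ge M$. For DLCP we get $B(\hat\bw)\ge M$ at once. For DLCP+,
\[
B(\hat\bw)\ge A(\bw)+B(\bw)-A(\hat\bw)\ge M .
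\]
Taking expectations proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:three}}

The score vector of the true label is
\[
s(x,2)=\big(0.3+0.02x^2,\ \ 0.4+0.02(1-x)^2,\ \ 1\big).
\]
Coordinatewise, $s(x,1)\ge(0.58,1,2)$ and $s(x,3)\le(0.12,0.12,0)$. So for every weight in the simplex, label $1$ is always included and label $3$ never is. The size of a set is one plus its coverage indicator. As in the previous proof, DLCP maximizes $B$ and DLCP+ maximizes $A+B$.

If $w_1+w_2>0$, then $\langle\bw,s(x,2)\rangle$ is a strictly increasing function of $|x-\theta|$, where $\theta=w_2/(w_1+w_2)$. Taking $\theta$ at the midpoint of a run gives the separation in \eqref{eq:separate} with $r=1$. The last paragraph of the previous proof now gives (a).

Let $m=1$ and let $\mathcal W$ be finite. Almost surely, each $\bw\in\mathcal W$ with $w_1+w_2>0$ has untied scores, so $A(\bw)=k-1$. Both methods therefore miss the test point whenever one such weight does.

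For (b), the grid provides every $\theta\in\{0,0.01,\dots,1\}$. Almost every test feature $x$ has $|x-\theta|<0.005$ for one of them. Then $\Prob(|X-\theta|\le|x-\theta|)<0.01\le\alpha$. By the law of large numbers, with probability tending to one, fewer than $k$ training points are as close to $\theta$ as $x$ is. In that case $x$ is missed. Dominated convergence gives (b).

For (c), the two weights have $\theta=0$ and $\theta=1$. The test point is missed exactly when it is among the $k$ smallest or the $k$ largest of the $\nu$ features. This has probability $2k/\nu=2\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:batch}}

Proposition~\ref{prop:models} and \eqref{eq:trivial} give $\err^{\rm A}\ge f(m)/m\ge\min\{1,r/m\}$. With positive probability all test points lie in one gap, and then $M=m$. So the inequality is strict for $m>r$. For (b), we eventually have $m\le\kappa$, and Lemmas~\ref{lem:rate} and~\ref{lem:upper} give
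\[
\err^{\rm A}\le\min\{1,\ \alpha+(1+C\eps)(1+\eps)r/m\}\longrightarrow\min\{1,r/m\}.
\]
If $m\le r/\alpha_\star$, then (a) gives $\err^{\rm A}>\alpha_\star$ for all $n$ and $k$. If $m>r/\alpha_\star$, then (b) gives $\err^{\rm A}\le\alpha_\star$ for $k=d$ and large $n$.\qed

\subsection{Proof of Theorem~\ref{thm:DL}}

The upper bound is Lemma~\ref{lem:upper}. The lower bounds follow from Proposition~\ref{prop:models} and Lemma~\ref{lem:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:EF}}

The miscoverage of EFCP does not depend on $m$. The upper bound follows from Lemma~\ref{lem:upper} by letting $m\to\infty$.

For the lower bounds, let $X$ be uniform on $(0,1)$ and let $Y$ be independent of $X$ and uniform on $[K]$. Put $s(x,y)=g((y-1+x)/K)$, with $g$ as in the proof of Proposition~\ref{prop:models}. Then $Z_i=g(U_i)$, where $U_i=(Y_i-1+X_i)/K$ is uniform on $(0,1)$. As $\langle\bw,g\rangle$ is monic of degree $2r$, the set
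\[
G_{\bw}=\{u\in(0,1):\langle\bw,g(u)\rangle<Q(\bw)\}
\]
is a union of at most $r$ intervals. Its length $\lambda(\bw)$ is the miscoverage of $\bw$ given the training data. For each $x$, the points $(y-1+x)/K$, $y\in[K]$, form a grid of spacing $1/K$. So $|\hat C(x,\bw)|$ is within $r$ of $K(1-\lambda(\bw))$, and every minimizer of the EFCP objective satisfies
\[
\lambda(\hat\bw)\ge\sup_{\bw\in\mathcal W}\lambda(\bw)-2r/K .
\]
The law of this supremum does not depend on $K$. Letting $K\to\infty$ gives $\err^{\rm EFCP}\ge\E\sup_{\bw}\lambda(\bw)$.

The proof of Proposition~\ref{prop:models} shows that some $G_{\bw}$ contains at least $M$ of $m$ independent test points. By (F1), applied to unions of $r$ intervals,
\[
f(m)/m\le\E\sup_{\bw\in\mathcal W}\lambda(\bw)+C\sqrt{r/m}.
\]
Hence $\err^{\rm EFCP}\ge\limsup_{m\to\infty}f(m)/m$, and both lower bounds follow from Lemma~\ref{lem:lower}.\qed

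\begin{thebibliography}{99}

\bibitem{bai} Y.~Bai, S.~Mei, H.~Wang, Y.~Zhou and C.~Xiong. Efficient and differentiable conformal prediction with general function classes. \emph{ICLR}, 2022.

\bibitem{barany} I.~B\'ar\'any, M.~Fradelizi, X.~Goaoc, A.~Hubard and G.~Rote. Random polytopes and the wet part for arbitrary probability distributions. arXiv:1902.06519, 2019.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{cs} K.~L.~Clarkson and P.~W.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput.\ Geom.}, 4:387--421, 1989.

\bibitem{ct} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem{deg} K.~Dutta, E.~Ezra and A.~Ghosh. Two proofs for shallow packings. \emph{Discrete Comput.\ Geom.}, 56:910--939, 2016.

\bibitem{er} P.~Erd\H os and A.~R\'enyi. On a new law of large numbers. \emph{J.\ Analyse Math.}, 23:103--111, 1970.

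\bibitem{gale} D.~Gale. Neighborly and cyclic polytopes. \emph{Proc.\ Sympos.\ Pure Math.}, 7:225--232, 1963.

\bibitem{gg} E.~Gin\'e and A.~Guillou. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 37:503--522, 2001.

\bibitem{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J.\ Combin.\ Theory Ser.\ A}, 69:217--232, 1995.

\bibitem{hegazy} M.~Hegazy, L.~Aolaritei, M.~I.~Jordan and A.~Dieuleveut. Valid selection among conformal sets. arXiv:2506.20173, 2025.

\bibitem{kl} A.~Kontorovich and K.~G.~Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

\bibitem{lls} Y.~Li, P.~M.~Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{J.\ Comput.\ System Sci.}, 62:516--527, 2001.

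\bibitem{lzb} R.~Liang, W.~Zhu and R.~F.~Barber. Conformal prediction after data-dependent model selection. arXiv:2408.07066, version of April 2026.

\bibitem{lz} R.~Luo and Z.~Zhou. Averaging of conformity scores for classification (also titled \emph{Weighted aggregation of conformity scores for classification}). arXiv:2407.10230, 2024.

\bibitem{mcmullen} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17:179--184, 1970.

\bibitem{papadopoulos} H.~Papadopoulos, K.~Proedrou, V.~Vovk and A.~Gammerman. Inductive confidence machines for regression. \emph{ECML}, 2002.

\bibitem{vc} V.~N.~Vapnik and A.~Ya.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab.\ Appl.}, 16:264--280, 1971.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

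\bibitem{vovk} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{yk} Y.~Yang and A.~K.~Kuchibhotla. Selection and aggregation of conformal prediction sets. \emph{J.\ Amer.\ Statist.\ Assoc.}, 2025. arXiv:2104.13871.

\bibitem{zeng} H.~Zeng, K.~Liu, B.~Jing and H.~Wei. Parametric scaling law of tuning bias in conformal prediction. \emph{ICML}, 2025.

\end{thebibliography}

\end{document}
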